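\documentclass[10pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\dv}{\mathbf{d}}
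\newcommand{\bv}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xhv}{\hat{\mathbf{x}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Being Untrained in Snapshot Compressive Imaging:\\ A Cube-Root Law for Local Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snapshot compressive imaging (SCI) encodes $B$ frames of $n$ pixels in one masked exposure. Untrained methods decode the exposure without ground-truth data, and we ask how much accuracy this has to cost. Fix arbitrary masks and a family of at most $e^K$ local decoders: the output at a pixel reads at most $w$ measurements and is Lipschitz in the pixel's own measurement. We turn the masks gray at a few random pixels and select a decoder from the resulting snapshot alone. Its expected mean squared error exceeds that of the best decoder in the family, run on the original masks, by at most $(wBK/n)^{1/3}$, up to logarithmic factors. This holds for every scene with entries in $[0,1]$ and every fixed additive noise vector of at most full-scale power. The rate is optimal up to logarithmic factors when $w=1$, $K\ge\ln 2B$ and the original masks are sufficiently open, as Bernoulli$(1/2)$ masks typically are: for a suitable family and Gaussian noise level, no mask design and no reconstruction rule does better. For stationary sources, altering a vanishing fraction of the pixels attains the Bayes error of the original camera. Finally, under Gaussian noise we characterize the stationary, finitely dependent masks with which the Bayes error can be attained universally without alteration. Binary masks ($B\ge2$) and translated masks ($B\ge 3$) are never among them.
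\end{abstract}

\section{Introduction}

A snapshot compressive imaging (SCI) camera multiplies each of $B$ frames by a mask and records the sum on a single sensor. The frames may be the time samples of a video or the bands of a spectral image \cite{llull,survey}. Each pixel delivers one number about $B$ unknowns, so reconstruction depends on a model of the scene. Neural recovery methods obtain this model in two ways.

\textbf{Supervised methods} learn it from ground-truth data cubes. With enough data they approach the posterior mean of the scene. Such data are often unavailable, since the scenes of interest are those that ordinary cameras cannot record.

\textbf{Untrained methods} fit a network, such as a deep image prior (DIP) \cite{dip}, to the snapshot that is being decoded. They use no other data.

Zhao, Chen, Yuan and Jalali \cite{source} analyzed the second approach. They bounded the error of least squares over the range of a DIP with $k$ parameters, obtained a guarantee for about $\sqrt{n/k}$ frames, and tuned the density of binary masks to minimize their bounds. In their experiments a bagged untrained method trails the best pretrained baseline without noise and, on average, overtakes it with noise. Their theory does not compare the two approaches, because it only measures the error against the distance from the scene to the range of the DIP.

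In this work we make the comparison. We call the excess error of a training-free system over the best supervised choice from a family of decoders the \emph{price} of being untrained. For local decoders we find how the worst-case price depends on the numbers of pixels, frames and parameters, and we find masks that achieve it.

\subsection{Contributions of this Work}

\paragraph{Theoretical:}
\textbf{i)} For arbitrary masks and any $e^K$ local Lipschitz decoders with receptive field $w$, the price is at most $(wBK/n)^{1/3}$, up to logarithms and a factor for the noise power (Theorem~\ref{thm:upper}). The scene is any bounded array. The noise is additive and need not be known, centered or independent across pixels. The masks are given gray values at about $(n/w)^{2/3}(BK)^{1/3}$ pixels, and the resulting loss is included in the bound.
\textbf{ii)} For $w=1$, $K\geq \ln 2B$ and sufficiently open masks, this price and this number of altered pixels are both optimal up to logarithms, in the worst case over families and noise levels (Theorem~\ref{thm:lower}). The lower bound allows all masks and all reconstruction rules.
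\textbf{iii)} For stationary sources the scheme attains the Bayes error asymptotically (Corollary~\ref{cor:bayes}). With unaltered stationary, finitely dependent masks and Gaussian noise, this is possible exactly when the masks satisfy no polynomial identity of a certain kind (Theorem~\ref{thm:dichotomy}). The binary masks of \cite{source} satisfy one.

\paragraph{Algorithmic:}
We construct a loss that is computed from one snapshot and estimates the supervised loss of a local decoder, up to a term that does not depend on the decoder. It covers the $B-1$ unmeasured directions at every pixel. Minimizing it over the bagging weights of given decoders is a convex quadratic program.

\subsection{Notations}

Bold letters are vectors, calligraphic letters are sets, and $\one$ is the all-ones vector. Pixels are indexed by $j$ and frames by $i$. Thus $\xv_j\in\R^B$ lists the $B$ values at pixel $j$, whereas \cite{source} groups the entries by frame. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\varphi_\lambda$ for the $\Nc(0,\lambda^2)$ density, $\varphi=\varphi_1$, and $\Phi$ for the standard normal distribution function. The base of $\log$ is $2$ and that of $\ln$ is $e$.

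\section{Related Work}

\paragraph{Theory and mask optimization for SCI.}
The guarantees in \cite{jalaliyuan,masks,source} assume that the scene is near a small codebook or the range of a small network. Among masks with i.i.d.\ entries in $[0,1]$ and a given mean, the bound in \cite{masks} is smallest for binary ones. Our results add a different consideration: a mask must also reveal which decoder suits the scene, and a purely binary mask cannot always do so.

\paragraph{Learning without ground truth.}
See \cite{monograph} for a recent account. Losses of Stein type estimate the error in the row space of the sensing matrix \cite{gsure,metzler}, and \cite{ensure} reweights them over an ensemble of masks. Splitting losses predict some measurements from the others. Under rank or coverage conditions their population minimizer is a conditional mean given the retained measurements \cite{n2s,ambient,splitting,elipps}. In SCI this meets an obstacle. If the only measurement of a pixel is held out, the decoder cannot use it. If it is retained, nothing tests the other $B-1$ directions at that pixel. Identifiability of a signal law or a signal set from several operators is studied in \cite{ambientgan,sensing}. We know of no earlier finite-sample comparison with supervised decoding in SCI that accounts for the cost of changing the masks.

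\paragraph{Origins of the tools.}
Competing with the best rule for an individual signal by estimating its loss goes back to Robbins \cite{robbins} and to universal denoising \cite{dude}. Hoderlein and Mammen \cite{hm} showed that derivatives with respect to a continuous regressor identify conditional means of unobserved slopes. This is the population-level idea behind our loss. Our estimator combines it with Legendre kernels from zeroth-order optimization \cite{pt,bp} and with randomized telescoping \cite{rg}. The exponent $1/3$ is familiar from partial monitoring \cite{cls}, where information also has to be paid for, and our lower bound follows Assouad's method. The polynomial condition in Theorem~\ref{thm:dichotomy} is a multi-pixel form of the condition in the sharp Cram\'er--Wold theorem \cite{cfr}.

\section{Untrained decoders for the SCI inverse problem}

\subsection{SCI inverse problem}

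The scene is $\xv=(\xv_j)_{j=1}^n$ with $\xv_j\in[0,1]^B$. A camera with masks $\dv_j\in[0,1]^B$ records
\[
y_j=\ip{\dv_j}{\xv_j}+z_j,\qquad j=1,\dots,n,
\]
where $\zv\in\R^n$ is noise. The error of a reconstruction is $\err(\xhv)=\frac1{nB}\|\xv-\xhv\|_2^2$.

The supervised system that we compete with uses \emph{base masks} $\cv_j\in[0,1]^B$. They may be binary, translated or learned. That system observes
\[
y^0_j=\ip{\cv_j}{\xv_j}+z_j .
\]
A \emph{decoder} is a collection $f=(f_j)$ of measurable maps $f_j:\R^n\to[0,1]^B$. It may depend on $\cv$ in any way. Fix windows $\Wc_j\ni j$ with $|\Wc_j|\le w$, such that $j'\in\Wc_j$ if and only if $j\in\Wc_{j'}$.

\begin{definition}
Let $\Lambda\ge1$. A decoder is $(w,\Lambda)$-local if each $f_j(\yv)$ depends only on the measurements in $\Wc_j$, and each of its $B$ entries is $\Lambda$-Lipschitz as a function of $y_j$.
\end{definition}

Convolutional networks with Lipschitz activations and clipped outputs are local. So are finitely many plug-and-play or unrolled iterations built from them, because the data-consistency step in SCI acts pixel by pixel. Only $\log\Lambda$ enters our bounds. A clipped DIP output $g_\theta(\uv)$ with fixed $\theta$ ignores $\yv$, so it is local with $w=\Lambda=1$.

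Given a family $\Fc$ of decoders, our benchmark is $\min_{f\in\Fc}\err(f(\yv^0))$. No training procedure that returns a member of $\Fc$ can do better, even if its training set contains the scene itself.

\subsection{Theoretical analysis of the price of being untrained}

\subsubsection{Masks with probes}

Section~\ref{sec:alg} defines a scheme that we call SCI-Probe. It changes the base masks at no more than $M$ random pixels, the \emph{probes}, and computes a loss $\widehat{\mathcal L}(f)$ from the snapshot $\yv$. Put
\[
L=\lceil\log(2nB\Lambda)\rceil,\qquad \nu=1+\frac{\|\zv\|_2}{B\sqrt n}.
\]
The full scale of a measurement is $B$, so $\nu\le2$ for noise of at most full-scale power. The scheme does not use $\nu$.

\begin{theorem}\label{thm:upper}
Let $\Fc$ be a family of $(w,\Lambda)$-local decoders with $|\Fc|\le e^K$, $K\ge1$. Fix any base masks, any scene and any $\zv\in\R^n$. For $1\le M\le n$,
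\begin{equation}\label{eq:uniform}
\E\sup_{f\in\conv\Fc}\Big|\widehat{\mathcal L}(f)+\frac{\|\xv\|_2^2}{nB}-\err(f(\yv^0))\Big|
\le C\Big(\frac{wM}{n}+\nu L^5\sqrt{\frac{BK}{M}}\Big),
\end{equation}
where the expectation is over the probes. Let $M=\min\{n,\lceil (n/w)^{2/3}(BK)^{1/3}\rceil\}$, let $\Gc$ be $\Fc$ or its convex hull $\conv\Fc$, and let $\hat f$ minimize $\widehat{\mathcal L}$ over $\Gc$. Then
\begin{equation}\label{eq:oracle}
\E\err(\hat f(\yv))\le\min_{f\in\Gc}\err(f(\yv^0))+C\nu L^5\Big(\frac{wBK}{n}\Big)^{1/3}.
\end{equation}
\end{theorem}

By conditioning, the theorem also applies to random scenes, base masks and noise that are independent of the probes. The next corollary expresses it in terms of the numbers of parameters and frames.

\begin{corollary}\label{cor:net}
Let $f^\theta$, $\theta\in[0,1]^k$, be $(w,\Lambda)$-local, with $\|f^\theta(\yv)-f^{\theta'}(\yv)\|_2\le L_0\|\theta-\theta'\|_2$ for all $\yv$. SCI-Probe, run over a grid of parameters, satisfies \eqref{eq:oracle} with the minimum taken over all $\theta$ and with $K=k\ln(3+nL_0\sqrt k)$. In particular, if $\Lambda$ and $L_0$ grow at most polynomially in $n$ and $\nu$ is bounded, the price tends to zero whenever
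\[
B\le \frac{n}{wk(\log n)^{17}}.
\]
\end{corollary}

For a DIP whose best mean squared representation error is $\delta^2$, the resulting bound is $\delta^2+o(1)$. The squared bound in \cite{source}, for $\Bern(p)$ masks, multiplies $\delta^2$ by $1+Bp/(1-p)$ and needs $B\ll\sqrt{n/k}$, although its remainder decays faster in $n$ when $B$ is fixed. Corollary~\ref{cor:net} does not require the scene to have a short description. Only the decoder needs one.

The cube root in \eqref{eq:oracle} balances the two terms of \eqref{eq:uniform}. One might hope to improve it with other masks, or with reconstructions that do not come from $\Fc$. In the worst case neither helps.

\begin{theorem}\label{thm:lower}
There are absolute constants $n_0$ and $\epsilon_0>0$ with the following property. Let $n\ge n_0$, $B\ge2$ and $K\ge\ln 2B$, and put $K'=K/\ln 2B$. Assume that at least $n/5$ of the vectors $\cv_j$ have at least $\max\{2,B/4\}$ entries equal to $1$. Then there are a noise level $\sigma$ of order $B(\ln n)^{-3/2}$ and a family $\Fc$ of at most $e^K$ decoders, all $(1,2)$-local, for which the following holds with $\zv\sim\Nc(\mathbf 0,\sigma^2I_n)$.

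Let the masks $\dv$ have any distribution on $[0,1]^{nB}$, independent of the noise, under which they differ from $\cv$ at no more than $M$ pixels, where $1\le M\le n$. Let $\xhv$ be any randomized function of $(\dv,\yv)$. Both may be chosen with knowledge of $\Fc$ and $\sigma$. Then some scene satisfies
\[
\E\err(\xhv)-\min_{f\in\Fc}\E\err(f(\yv^0))
\ge\frac{\epsilon_0}{(\ln n)^3}\min\Big\{1,\ \Big(\frac{BK'}{n}\Big)^{1/3}+\Big(\frac{BK'}{M}\Big)^{1/2}\Big\}.
\]
\end{theorem}

Independent $\Bern(1/2)$ base masks satisfy the assumption with probability tending to one, for every $B\ge2$. Taking $M=n$ removes all restrictions on $\dv$. Thus, for $w=1$ and up to powers of $\log(nB\Lambda)$, the worst-case price is
\[
\min\{1,(BK/n)^{1/3}\}.
\]
When $BK\le n$, attaining it requires altering about $n^{2/3}(BK)^{1/3}$ pixels, again up to logarithms.

We next compete with all decoders at once. Let $(\xv_j,\cv_j,z_j)_{j\in\Z^2}$ be a stationary field, of which the camera sees a square of $n$ pixels. Define
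\[
\mmse=\frac1B\E\big\|\xv_0-\E[\xv_0\mid(\cv_j,y^0_j)_{j\in\Z^2}]\big\|_2^2 .
\]
Every reconstruction from $(\cv,\yv^0)$ has expected error at least $\mmse$, whatever its size and however much independent training data it uses.

\begin{corollary}\label{cor:bayes}
Fix $B$. There is one sequence of SCI-Probe schemes, altering $o(n)$ pixels, such that $\limsup_{n\to\infty}\E\err(\xhv)\le\mmse$ for every stationary field with $\E z_0^2<\infty$.
\end{corollary}

\subsubsection{Masks without probes}

We now ask when the probes can be omitted. In this subsection the base masks form a stationary field that is not almost surely zero. We assume it is \emph{finitely dependent}, meaning that its restrictions to sets farther apart than some fixed distance are independent. The noise is i.i.d.\ $\Nc(0,\sigma^2)$ with $\sigma\ge0$. Source, masks and noise are independent, and the mask law and $\sigma$ are known.

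\begin{definition}
The masks are \emph{degenerate} if there are a finite set $\Wc\subset\Z^2$ and a nonzero real polynomial $Q((\dv_j)_{j\in\Wc})$, homogeneous in each vector $\dv_j$ separately, such that $Q((\cv_j)_{j\in\Wc})=0$ almost surely.
\end{definition}

\begin{theorem}\label{thm:dichotomy}
Under the assumptions of this subsection, the following hold.

(a) If the masks are not degenerate, one sequence of reconstruction rules based on $(\cv,\yv^0)$ has $\E\err\to\mmse$ for every stationary source.

(b) If the masks are degenerate, there are $\gamma>0$ and two stationary ergodic sources such that, for every $n$, every rule based on $(\cv,\yv^0)$ has $\E\err\ge\mmse+\gamma$ for at least one of them.
\end{theorem}

Masks with i.i.d.\ entries that have a density are not degenerate, since the zero set of a nonzero polynomial has measure zero. Two standard designs are degenerate.

\textbf{Binary masks} with $B\ge2$ satisfy $c_{j,1}c_{j,2}(c_{j,1}-c_{j,2})=0$.

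\textbf{Translated masks} \cite{llull} have $c_{j,i+1}=c_{j+e,i}$ for a fixed step $e\in\Z^2\setminus\{0\}$. For $B\ge3$ they satisfy $c_{j,2}\,c_{j+e,2}-c_{j,3}\,c_{j+e,1}=0$, whatever gray levels they use.

The two sources in (b) give the same law of $(\cv,\yv^0)$, so further unlabeled snapshots do not reduce the gap. The gap can also be large.

\begin{proposition}\label{prop:gap}
For i.i.d.\ $\Bern(1/2)$ masks and $\sigma=0$, Theorem~\ref{thm:dichotomy}(b) holds with $\gamma=1/40$ for every $B\ge2$.
\end{proposition}

\section{SCI-Probe: a supervised loss from one snapshot}\label{sec:alg}

In the expansion of $\|\xv-f(\yv^0)\|_2^2$, the only terms that involve both the scene and the decoder are the products $\ip{\xv_j}{f_j(\yv^0)}$. Let $g$ be one entry of $f_j$, viewed as a function of the pixel's own measurement, and let $G$ be a primitive of $g$. Moving the mask in a direction $\uv$ gives
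\[
\frac{d}{dt}\,G\big(\ip{\cv_j+t\uv}{\xv_j}+z_j\big)\Big|_{t=0}=\ip{\uv}{\xv_j}\,g(y^0_j).
\]
So the product we need is the derivative of an observable quantity with respect to the mask. Each pixel is exposed only once, however, and a binary mask can move in only one direction. A small step gives a large variance, while a large step misses the fine structure of $g$. We therefore split $g$ into frequency bands and use a different step size for each. The primitive of the band at scale $\lambda$ has size $\lambda$, which cancels the factor $1/\lambda$ in a difference quotient at that scale.

\paragraph{Bands.}
For $l=0,\dots,L$ let $\lambda_l=B2^{-l}$. For $g:\R\to[0,1]$ define
\[
(A_0g)(y)=\int_0^y (g*\varphi_{\lambda_0})(t)\,dt,\qquad
(A_lg)(y)=\int_\R g(y-t)\Big[\Phi\Big(\frac t{\lambda_l}\Big)-\Phi\Big(\frac t{\lambda_{l-1}}\Big)\Big]dt\quad(l\ge1).
\]
With $P_a$ the Legendre polynomial of degree $a$, let
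\[
\kappa(r)=-\sum_{a=1}^L a(a+1)(2a+1)P_a(1-2r),\qquad 0\le r\le1 .
\]

\paragraph{One probe.}
Draw $l\in\{0,\dots,L\}$, $r\in[0,1]$ and $\bv\in\{0,1\}^B$ uniformly and independently. Replace the mask at pixel $j$ by
\begin{equation}\label{eq:probe}
\dv_j=(1-r2^{-l})\,\cv_j+r2^{-l}\,\bv\ \in[0,1]^B .
\end{equation}
For $\gv=(g_1,\dots,g_B):\R\to[0,1]^B$, compute from the resulting measurement $y_j$ the statistic
\begin{equation}\label{eq:stat}
S(\gv)=\frac{2(L+1)\kappa(r)}{\lambda_l}\sum_{i=1}^B(2b_i-1)\,(A_lg_i)(y_j).
\end{equation}

\paragraph{The loss.}
Draw pixels $J_1,\dots,J_M$ uniformly and independently. Let $\Ic$ be the set of indices $a$ such that $J_{a'}\notin\Wc_{J_a}$ for all $a'\ne a$. Put an independent probe at $J_a$ for each $a\in\Ic$, and keep the base masks elsewhere. For $a\in\Ic$ and $j=J_a$, let $S_a(f)$ be the statistic \eqref{eq:stat} of this probe for the function
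\[
\gv(t)=f_j(\yv\text{ with }y_j\text{ replaced by }t).
\]
The loss is
\begin{equation}\label{eq:loss}
\widehat{\mathcal L}(f)=\frac{\|f(\yv)\|_2^2}{nB}-\frac2M\sum_{a\in\Ic}S_a(f).
\end{equation}

\begin{algorithm}[h]
\caption{SCI-Probe}
\begin{algorithmic}[1]
\REQUIRE base masks $\cv$, windows $\Wc_j$, decoders $\Gc$, integers $M$ and $L$
\STATE Draw $J_1,\dots,J_M$ and apply \eqref{eq:probe} at the pixels $J_a$, $a\in\Ic$.
\STATE Record one snapshot $\yv$.
\STATE Find $\hat f\in\Gc$ minimizing \eqref{eq:loss}.
\STATE \textbf{Output:} $\xhv=\hat f(\yv)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Bagging and computation.}
The loss uses only values of the decoder and one-dimensional integrals of them, which our analysis treats as exact. Each $S_a$ is linear in $f$. For $N\ge3$ given local decoders, minimizing over their weighted averages is therefore a convex quadratic program, and \eqref{eq:oracle} holds with $K=\ln N$. This is a data-driven alternative to the equal weights used for bagging in \cite{bagged,source}. For a general network the minimization is not convex. Since \eqref{eq:uniform} is uniform, a suboptimality of $\epsilon$ in $\widehat{\mathcal L}$ adds only $\epsilon$ to \eqref{eq:oracle}.

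\section{Proofs}

\subsection{Preliminary results}

We use three known facts.

\textbf{(F1)} Khintchine's inequality \cite{vershynin}. For independent uniform signs $e_i$ and $p\ge1$, $\|\sum_ie_ia_i\|_{L^p}\le\sqrt p\,(\sum_ia_i^2)^{1/2}$.

\textbf{(F2)} The sub-Gaussian maximal inequality \cite{vershynin}. Suppose that for each of at most $e^K$ indices $f$, with $K\ge1$, the variables $X_1(f),X_2(f),\dots$ are independent and $\|X_a(f)\|_{L^p}\le\beta_a\sqrt p$ for all $p\ge1$. Then $\E\max_f|\sum_a(X_a(f)-\E X_a(f))|\le C(K\sum_a\beta_a^2)^{1/2}$.

\textbf{(F3)} Let $\eta$ be a uniform sign, let $Z$ be an independent standard normal variable, and put $\psi(\rho)=\E\operatorname{Var}(\eta\mid\rho\eta+Z)$. The derivative of $\psi$ with respect to $\rho^2$ is $-\E[\operatorname{Var}(\eta\mid\rho\eta+Z)^2]$ \cite{gwsv}. By Jensen's inequality it is at most $-\psi(1)^2$ for $\rho\le1$. Hence
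\begin{equation}\label{eq:psi}
\psi(\rho)-\psi(1)\ge\psi(1)^2(1-\rho),\qquad0\le\rho\le1 .
\end{equation}

The next lemma shows that one probe gives an almost unbiased estimate of the cross term.

\begin{lemma}\label{lem:probe}
Fix $\xv_j,\cv_j\in[0,1]^B$ and $z_j\in\R$, and put $\nu_j=1+|z_j|/B$. Let $g_1,\dots,g_B:\R\to[0,1]$ be $\Lambda$-Lipschitz. Then
\[
\Big|\E S(\gv)-\frac1B\ip{\xv_j}{\gv(y_j^0)}\Big|\le\frac Cn,
\qquad
\|S(\gv)\|_{L^p}\le C\nu_jL^5\sqrt{Bp}\quad(p\ge1).
\]
\end{lemma}

\begin{proof}
\emph{The bands.} Let $g$ be one of the $g_i$ and put $T_lg=(A_lg)'$. Then $T_0g=g*\varphi_{\lambda_0}$, and $T_lg=g*\varphi_{\lambda_l}-g*\varphi_{\lambda_{l-1}}$ for $l\ge1$. Thus $|T_lg|\le1$, and
\begin{equation}\label{eq:telescope}
\Big|g-\sum_{l=0}^LT_lg\Big|=|g-g*\varphi_{\lambda_L}|\le\Lambda\lambda_L\le\frac1n .
\end{equation}
The Hermite polynomial $\mathrm{He}_L$ satisfies $\E\mathrm{He}_L(Z)^2=L!$, so $\|\varphi_\lambda^{(L)}\|_{L^1}=\lambda^{-L}\E|\mathrm{He}_L(Z)|\le\lambda^{-L}\sqrt{L!}$. This gives
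\begin{equation}\label{eq:deriv}
|(A_lg)^{(L+1)}|\le2\lambda_l^{-L}\sqrt{L!}\,.
\end{equation}
For $l\ge1$ the kernel defining $A_l$ has $L^1$ norm $(\lambda_{l-1}-\lambda_l)\E|Z|\le\lambda_l$. Also $|(A_0g)(y_j^0)|\le|y_j^0|\le\nu_jB$. Hence, for all $l$,
\begin{equation}\label{eq:size}
|(A_lg)(y_j^0)|\le\nu_j\lambda_l .
\end{equation}

\emph{The kernel.} The polynomials $P_a(1-2r)$ are orthogonal on $[0,1]$ and bounded by $1$ there. Their squared norms are $1/(2a+1)$ and their derivatives at $r=0$ are $-a(a+1)$. Expanding in this basis shows that $\int_0^1\kappa(r)\pi(r)\,dr=\pi'(0)$ for every polynomial $\pi$ of degree at most $L$. Moreover $|\kappa|\le6L^4$.

\emph{The mean.} Put $e_i=2b_i-1$ and $\xi=\ip{\bv-\cv_j}{\xv_j}/B$. Then
\[
y_j=y_j^0+r\lambda_l\xi,\qquad|\xi|\le1,\qquad\E[e_i\xi]=\frac{x_{j,i}}{2B}.
\]
By \eqref{eq:deriv}, the function $r\mapsto(A_lg)(y_j^0+r\lambda_l\xi)$ differs on $[0,1]$ from its Taylor polynomial of degree $L$ at $0$ by at most $2\lambda_l/\sqrt{L!}$. Therefore
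\[
\Big|\int_0^1\kappa(r)(A_lg)(y_j^0+r\lambda_l\xi)\,dr-\lambda_l\xi\,(T_lg)(y_j^0)\Big|\le\frac{12L^4\lambda_l}{\sqrt{L!}} .
\]
Insert this in \eqref{eq:stat} and average over $\bv$ and $l$. We obtain
\[
\Big|\E S(\gv)-\frac1B\sum_{i=1}^Bx_{j,i}\sum_{l=0}^L(T_lg_i)(y_j^0)\Big|\le\frac{24(L+1)L^4B}{\sqrt{L!}}\le CB2^{-L}\le\frac Cn .
\]
Together with \eqref{eq:telescope}, this proves the first claim.

\emph{The moments.} Condition on $l$. The point $y_j$ depends on the signs $e_i$, but $|y_j-y_j^0|\le\lambda_l$. Hence
\[
\Big|\sum_ie_i(A_lg_i)(y_j)\Big|\le\Big|\sum_ie_i(A_lg_i)(y_j^0)\Big|+\int_{-\lambda_l}^{\lambda_l}\Big|\sum_ie_i(T_lg_i)(y_j^0+t)\Big|\,dt .
\]
On the right, the coefficients of the signs are deterministic. By (F1), \eqref{eq:size} and Minkowski's inequality, the right side has $L^p$ norm at most $(\nu_j+2)\lambda_l\sqrt{Bp}$. The prefactor in \eqref{eq:stat} is at most $12(L+1)L^4/\lambda_l$ in absolute value. This proves the second claim.
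\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Each probe lies in at most $w$ windows. So for every $f\in\conv\Fc$, the outputs $f(\yv)$ and $f(\yv^0)$ differ at no more than $wM$ pixels, and
\begin{equation}\label{eq:damage}
\frac{\big|\|f(\yv)\|_2^2-\|f(\yv^0)\|_2^2\big|}{nB}\le\frac{wM}n,\qquad
|\err(f(\yv))-\err(f(\yv^0))|\le\frac{wM}n .
\end{equation}
Put $u_j(f)=\ip{\xv_j}{f_j(\yv^0)}/B\in[0,1]$ and
\[
D(f)=\frac1M\sum_{a\in\Ic}S_a(f)-\frac1n\sum_{j=1}^nu_j(f).
\]
By \eqref{eq:damage}, the quantity under the supremum in \eqref{eq:uniform} is at most $wM/n+2|D(f)|$. Since $D$ is linear, the supremum of $|D|$ over $\conv\Fc$ equals its maximum over $\Fc$. Write $J=(J_1,\dots,J_M)$ and split $D=D_1+D_2-D_3+D_4$, where
\begin{align*}
D_1&=\frac1M\sum_{a\in\Ic}\big(S_a-\E[S_a\mid J]\big),&
D_2&=\frac1M\sum_{a\in\Ic}\big(\E[S_a\mid J]-u_{J_a}\big),\\
D_3&=\frac1M\sum_{a\notin\Ic}u_{J_a},&
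D_4&=\frac1M\sum_{a=1}^Mu_{J_a}-\frac1n\sum_{j=1}^nu_j .
\end{align*}

Condition on $J$, and let $a\in\Ic$ and $j=J_a$. The window $\Wc_j$ contains no other probe. The function used in $S_a(f)$ therefore equals $t\mapsto f_j(\yv^0\text{ with }y_j^0\text{ replaced by }t)$. It does not depend on the randomness of any probe, and its value at $y_j^0$ is $f_j(\yv^0)$. Thus the variables $S_a(f)$, $a\in\Ic$, are conditionally independent, and Lemma~\ref{lem:probe} applies to each. This gives $|D_2|\le C/n$. With (F2) it also gives
\[
\E\max_{\Fc}|D_1|\le\frac{CL^5\sqrt{BK}}M\,\E\Big(\sum_{a=1}^M\nu_{J_a}^2\Big)^{1/2}\le C\nu L^5\sqrt{\frac{BK}M},
\]
where we used Jensen's inequality and $(\frac1n\sum_j\nu_j^2)^{1/2}\le\nu$.

Next, $\P(a\notin\Ic)\le wM/n$, so $\E\max_\Fc|D_3|\le wM/n$. Finally, (F2) gives $\E\max_\Fc|D_4|\le C\sqrt{K/M}$. This proves \eqref{eq:uniform}.

Let $\Delta$ denote the supremum in \eqref{eq:uniform}. By \eqref{eq:damage} and the definition of $\hat f$,
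\[
\err(\hat f(\yv))\le\err(\hat f(\yv^0))+\frac{wM}n\le\min_{f\in\Gc}\err(f(\yv^0))+2\Delta+\frac{wM}n .
\]
If $wBK\le n$, the chosen $M$ makes both $wM/n$ and $\sqrt{BK/M}$ at most $2(wBK/n)^{1/3}$, and \eqref{eq:oracle} follows. If $wBK>n$, then \eqref{eq:oracle} holds because $\err\le1$. \qed

\subsection{Proof of Corollary~\ref{cor:net}}

Use the grid of spacing $1/\lceil nL_0\sqrt k\rceil$ in $[0,1]^k$. It has at most $e^K$ points. Rounding $\theta$ to the grid changes each output entry by at most $1/n$, and so changes the error by at most $2/n$. This term is absorbed in \eqref{eq:oracle}. Under the last assumptions, $B,k\le n$, $L=O(\log n)$ and $K=O(k\log n)$. The price is then $O((\log n)^{5-16/3})$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a random scene with two kinds of pixels. Most are static, and for them any departure from the base mask loses light and accuracy. A fraction $\tau$ carry a temporal pattern that the base mask does not see. Their brightness is uniform on an interval. Under another mask the pattern translates this uniform law, which changes it only near its endpoints. We place the static pixels at those endpoints. As a result, a measurement carries information of order only $\tau^2$ about a pattern that is worth $\tau$ in error.

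\paragraph{The scene.}
Let $B_0$ be the largest power of two not exceeding $\max\{2,B/4\}$, so that $B_0\ge\max\{2,B/8\}$. Put
\[
k=\min\{\lfloor K'\rfloor,\lceil n/5\rceil\},\qquad h=\big\lfloor\lceil n/5\rceil/k\big\rfloor,\qquad
R=1+2\sqrt{\ln n},\qquad s=\frac1{200R^3},\qquad\sigma=sB_0 .
\]
Then $n/10\le kh\le n$. We take $n_0$ large enough that $R\ge4$. Choose $k$ disjoint blocks of $h$ pixels, and at each of these pixels choose $B_0$ frames in which the base mask equals $1$. The scene and all decoders in $\Fc$ are zero in every other entry. From now on, vectors at a pixel are restricted to the chosen frames, and the error at a pixel means $\|\xv_j-\xhv_j\|_2^2/B_0$.

Let $\mathcal V$ consist of the $B_0-1$ rows other than $\one$ of the Sylvester--Hadamard matrix of order $B_0$. Each block independently receives a uniform parameter $(\vv,\theta)\in\mathcal V\times\{\pm1\}$. Fix $\tau\in(0,1/2]$. Given the parameters, the pixels are independent, with
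\[
\xv_j=\begin{cases}(m+s\eta)\one&\text{with probability }1-\tau\quad\text{(static)},\\
U\one+4s\theta\vv&\text{with probability }\tau\quad\text{(moving)}.\end{cases}
\]
Here $m\in\{\frac13,\frac23\}$, $\eta\in\{\pm1\}$ and $U\in[\frac13,\frac23]$ are uniform and independent, and are drawn afresh at each pixel. All entries lie in $[0,1]$. Write $z_j=\sigma Z$.

\paragraph{The decoders.}
Let $t=y_j^0/B_0$. Let $m(t)$ be the point of $\{\frac13,\frac23\}$ nearest to $t$, and put $u=t-m(t)$. Let $\chi(t)$ be $0$ for $|u|\le Rs$, be $1$ for $|u|\ge2Rs$, and be linear in $|u|$ in between. Define
\[
\hat\mu(t)=t-(1-\chi(t))\big(u-s\tanh(u/s)\big).
\]
The decoder with parameter $(\vv,\theta)$ outputs $\hat\mu(t)\one+4s\chi(t)\theta\vv$, clipped to $[0,1]$. Each entry is $4$-Lipschitz in $t$, hence $2$-Lipschitz in $y_j^0$. Choosing one parameter per block gives a family $\Fc$ of size at most $(2B)^k\le e^K$. It does not depend on $\tau$.

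Consider the decoder with the true parameters. At a static pixel, $t=m+s(\eta+Z)$. If $|Z|\le R-1$, the output is $(m+s\tanh(\eta+Z))\one$. Since $\tanh(\eta+Z)=\E[\eta\mid\eta+Z]$ and $\P(|Z|>R-1)\le2n^{-2}$, the expected error at a static pixel is at most
\begin{equation}\label{eq:static}
s^2\psi(1)+2n^{-2}.
\end{equation}
At a moving pixel, $t=U+sZ$, because $\vv\perp\one$. The density of $t$ is at most $3$, so $\P(\chi<1)\le24Rs$. Also $\hat\mu(t)=t$ when $\chi=1$, and $|\hat\mu(t)-t|\le2Rs$ always. Before clipping, the error is $(\hat\mu-U)^2+16s^2(1-\chi)^2$. The expected error at a moving pixel is therefore at most
\begin{equation}\label{eq:moving}
2s^2+(8R^2+16)s^2\cdot24Rs\le4s^2 .
\end{equation}

\paragraph{Information in one measurement.}
Condition on the masks $\dv$ and on the internal randomness of the reconstruction rule. Both are independent of the scene. Put
\[
\rho_j=\ip{\dv_j}{\one}/B_0\in[0,1],\qquad\alpha_j=4\ip{\dv_j}{\vv}/B_0 .
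\]
Then $|\alpha_j|\le4\rho_j$. By the orthogonality of the Hadamard rows and $\|\dv_j\|_2^2\le B_0\rho_j$,
\begin{equation}\label{eq:parseval}
\E_\vv\alpha_j^2=\frac{16}{B_0-1}\Big(\frac{\|\dv_j\|_2^2}{B_0}-\rho_j^2\Big)\le\frac{32(1-\rho_j)}{B_0}.
\end{equation}
Fix $\vv$ and drop the index $j$. The normalized measurement $Y=y/\sigma$ equals $\rho m/s+\rho\eta+Z$ at a static pixel and $\rho U/s+\theta\alpha+Z$ at a moving one. Its density is
\[
p_\theta(Y)=(1-\tau)p_{\rm s}(Y)+\tau p_{\rm m}(Y-\theta\alpha),
\]
where $p_{\rm s}$ is the static density and $p_{\rm m}$ is the density of $\rho U/s+Z$. We claim that, for an absolute constant $C_1$,
\begin{equation}\label{eq:kl}
\mathrm{KL}(p_{+1}\|p_{-1})\le C_1\tau^2\alpha^2 .
\end{equation}
This is trivial if $\rho=0$. Otherwise let $t_1=\rho/(3s)$ and $t_2=2\rho/(3s)$. Then
\[
p_{\rm s}(Y)=\frac{e^{-\rho^2/2}}2\sum_{a=1}^2\varphi(Y-t_a)\cosh(\rho(Y-t_a))\ge\frac14\sum_{a=1}^2\varphi(Y-t_a),
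\]
and
\[
p_{\rm m}'(Y)=\frac{\varphi(Y-t_1)-\varphi(Y-t_2)}{t_2-t_1}.
\]
If $t_2-t_1\ge1$, then $|p_{\rm m}'(Y)|\le\sum_a\varphi(Y-t_a)$. If $t_2-t_1<1$, then $|p'_{\rm m}(Y)|\le\sup_{0\le\delta\le1}|\varphi'(Y-t_1-\delta)|$. For $|\delta|\le5$, both $\varphi(\zeta+\delta)$ and $|\varphi'(\zeta+\delta)|$ are at most $C\varphi(\zeta)e^{6|\zeta|}$. Since $|\alpha|\le4$, in both cases
\[
|p_{\rm m}(Y-\alpha)-p_{\rm m}(Y+\alpha)|\le C|\alpha|\sum_{a=1}^2\varphi(Y-t_a)e^{6|Y-t_a|}.
\]
Bounding the divergence by the $\chi^2$ divergence and using $p_{-1}\ge p_{\rm s}/2$, we get
\[
\mathrm{KL}(p_{+1}\|p_{-1})\le\int\frac{(p_{+1}-p_{-1})^2}{p_{-1}}\le C\tau^2\alpha^2\int\varphi(\zeta)e^{12|\zeta|}\,d\zeta .
\]
This proves \eqref{eq:kl}.

\paragraph{Error of an arbitrary rule.}
Fix a block and let $\Gamma=\sum_j(1-\rho_j)$, summed over that block.

Suppose pixel $j$ is static. Even if this fact and $m$ are revealed, its sign $\eta$ enters the data only through $\rho_j\eta+Z$. The conditional expected error is therefore at least $s^2\psi(\rho_j)$.

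Suppose pixel $j$ is moving. Projecting on $\vv$ shows that the error is at least $(\ip{\xhv_j}{\vv}/B_0-4s\theta)^2$. Condition on $\vv$ and on pixel $j$ being moving. Let $\mathrm{TV}_j$ be the total variation distance between the laws of the data under $\theta=1$ and $\theta=-1$. Since $(a-4s)^2+(a+4s)^2\ge32s^2$ for all $a$, the conditional expected error is at least $16s^2(1-\mathrm{TV}_j)$.

Both laws are products of three factors: the other blocks, pixel $j$, and the rest of its block. The other blocks do not depend on $\theta$. At pixel $j$, before noise is added, a uniform law of length $\rho_j/(3s)$ is translated by $2|\alpha_j|\le8\rho_j$. This contributes at most $24s\le1/4$ to $\mathrm{TV}_j$. For the rest of the block, use Pinsker's inequality, \eqref{eq:kl}, Jensen's inequality and \eqref{eq:parseval}. The result is
\[
\E_\vv\mathrm{TV}_j\le\frac14+4\tau\sqrt{C_1\Gamma/B_0}.
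\]

Let $X$ be the expected error of the rule minus that of the true decoder, summed over the block. Combining the last estimates with \eqref{eq:psi}, \eqref{eq:static} and \eqref{eq:moving} gives
\begin{equation}\label{eq:block}
X\ge\frac{\psi(1)^2}2s^2\Gamma+\tau hs^2\Big[16\Big(\frac34-4\tau\sqrt{C_1\Gamma/B_0}\Big)_+-4\Big]-\frac{2h}{n^2}.
\end{equation}
Call the block \emph{lightly probed} if $\Gamma\le B_0/(256C_1\tau^2)$. The bracket in \eqref{eq:block} is at least $4$ for such a block, and at least $-4$ for every block.

\paragraph{Choice of $\tau$.}
Let $\epsilon_1\le1/2$ be a sufficiently small absolute constant. We consider two choices.

First take $\tau=\epsilon_1\min\{1,(B_0/h)^{1/3}\}$. Then $B_0/\tau^2\ge\tau h/\epsilon_1^3$. In a block that is not lightly probed, the first term of \eqref{eq:block} is therefore at least $8\tau hs^2$. So every block has $X\ge4\tau hs^2-2h/n^2$.

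Second, take $\tau=\epsilon_1\min\{1,(B_0k/M)^{1/2}\}$. An unaltered pixel has $\rho_j=1$, so the values of $\Gamma$ add up to at most $M$. At least three quarters of the blocks thus have $\Gamma\le4M/k\le4\epsilon_1^2B_0/\tau^2$, and these are lightly probed. The average of $X$ over the blocks is at least $2\tau hs^2-2h/n^2$.

In both cases $\tau\ge\epsilon_1/\sqrt n$, so the average of $X$ is at least $\tau hs^2$ once $n\ge n_0$. This holds for every realization of the masks. The expected excess of $\err(\xhv)$ over the error of the true decoder is hence at least
\[
\frac{B_0}{nB}\,k\tau hs^2\ge\frac{\tau s^2}{80}.
\]
Some realization of the scene and the parameters does at least as badly as this average. Replacing its true decoder by the best member of $\Fc$ only increases the excess. Finally,
\[
B_0/h\ge B_0k/n,\qquad B_0k\ge\tfrac18B\min\{K'/2,\,n/5\},\qquad s^2\ge(\ln n)^{-3}/C .
\]
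Using the larger of the two values of $\tau$ proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:bayes}}\label{sec:bayes}

Let $q_1,q_2,\dots$ enumerate the following $[0,1]^B$-valued functions of masks and measurements. Restrict the data to a square centered at the origin, clip the measurements to $[-T,T]$ for an integer $T$, apply a polynomial map with rational coefficients, and clip the result to $[0,1]^B$. Each $q_a$ is Lipschitz. By martingale convergence over growing squares, the density of continuous functions in $L^2$, and the Weierstrass theorem, every stationary field satisfies
\begin{equation}\label{eq:dense}
\inf_a\frac1B\E\|\xv_0-q_a(\cv,\yv^0)\|_2^2=\mmse .
\end{equation}
Let $f^a$ apply the translate of $q_a$ at each pixel whose square fits in the image, and output zero elsewhere. By stationarity, $\E\err(f^a(\yv^0))$ converges to the $a$-th term of \eqref{eq:dense}.

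Take $\Fc=\{f^1,\dots,f^{N_n}\}$, where $N_n\to\infty$ so slowly that $w,\Lambda,K\le\ln n$ for large $n$. This choice does not depend on the field. We have $M=o(n)$ and $\E\nu\le1+(\E z_0^2)^{1/2}/B$, so the expectation of the last term in \eqref{eq:oracle} tends to zero. Taking expectations in \eqref{eq:oracle} and using \eqref{eq:dense} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

For a finite set $\Wc$, $t\in\R^{\Wc}$ and $\dv=(\dv_j)_{j\in\Wc}$, write $t\cdot\dv=(t_j\dv_j)_{j\in\Wc}$. For a finite signed measure $\mu$ on the cube $[0,1]^{B|\Wc|}$, let $\hat\mu(\omega)=\int e^{\mathrm i\ip\omega\xv}\,d\mu(\xv)$. The Gaussian noise model gives
\begin{equation}\label{eq:cf}
\E\big[e^{\mathrm i\ip t{\yv^0_\Wc}}\mid\xv,\cv\big]=e^{-\sigma^2\|t\|_2^2/2}\,e^{\mathrm i\ip{t\cdot\cv_\Wc}{\xv_\Wc}} .
\end{equation}

\paragraph{Part (a).}
We first show that the functions $\xv_\Wc\mapsto\E[\Psi(\cv_\Wc,\yv^0_\Wc)\mid\xv_\Wc]$, with $\Psi$ bounded and continuous, are uniformly dense among the continuous functions on the cube. Let $\mu$ annihilate all of them. Take for $\Psi$ the real and imaginary parts of $u(\cv_\Wc)e^{\mathrm i\ip t{\yv_\Wc^0}}$, with $u$ continuous. By \eqref{eq:cf}, $\hat\mu(t\cdot\dv)=0$ for all $t$ and all $\dv$ in the support of $\cv_\Wc$.

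The function $\hat\mu$ is entire. Group its Taylor series into polynomials $Q_\beta$ that are homogeneous of degree $\beta_j$ in the $j$-th vector. Then $\hat\mu(t\cdot\dv)=\sum_\beta t^\beta Q_\beta(\dv)$, so the real and imaginary parts of each $Q_\beta$ vanish on the support. Since the masks are not degenerate, every $Q_\beta$ is zero. Hence $\mu=0$, and density follows from the Hahn--Banach and Riesz theorems.

Now take $q_a$ and $f^a$ from Section~\ref{sec:bayes}, and fix $N$. For $a\le N$, the conditional risk $\frac1B\E[\|\xv_0-q_a\|_2^2\mid\xv]$ is a continuous function of finitely many pixels. Choose a bounded continuous $\Psi_a$ whose conditional mean is uniformly within $1/N$ of it. Let $\bar\Psi_a$ be the average of the translates of $\Psi_a$ that fit in the image.

Given $\xv$, both $\bar\Psi_a$ and $\err(f^a(\yv^0))$ are averages of bounded, finitely dependent variables. Their conditional variances are $O(1/n)$, uniformly in $\xv$. The boundary pixels form a fraction $O(n^{-1/2})$ of the image. Therefore
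\[
\E\max_{a\le N}|\bar\Psi_a-\err(f^a(\yv^0))|\le\frac1N+\frac{C_N}{\sqrt n},
\]
where $C_N$ does not depend on the source. Output the $f^a$ with the smallest $\bar\Psi_a$, and let $N\to\infty$ so slowly that $C_N/\sqrt n\to0$. By \eqref{eq:dense}, the expected error tends to $\mmse$.

\paragraph{Part (b).}
Choose a polynomial $Q$ that witnesses degeneracy and has the smallest possible total degree $\ell$. Then $\ell\ge1$, and $Q$ is homogeneous of degree $\ell$. Enlarge $\Wc$ to a square with more than one pixel, and mark one of its pixels. Let $\mu_0$ be the uniform density on the box whose factor is $[\frac12,1]^B$ at the marked pixel and $[0,\frac12]^B$ at the others. Let $\phi$ be a smooth probability density with compact support inside this box, and put
\[
\mu_\pm=\mu_0\pm\epsilon\,Q(\partial)\phi .
\]
For small $\epsilon>0$ these are probability densities, and
\begin{equation}\label{eq:ghost}
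\hat\mu_\pm-\hat\mu_0=\pm\epsilon(-\mathrm i)^\ell Q\,\hat\phi .
\end{equation}
By separate homogeneity, almost surely $Q(t\cdot\cv_\Wc)=0$ for all $t$. By \eqref{eq:cf}, the conditional law of $\yv^0_\Wc$ given the masks is then the same under $\mu_+$, $\mu_-$ and $\mu_0$.

Tile $\Z^2$ by translates of $\Wc$ with a uniformly random offset. Fill the tiles independently from $\mu_+$ for the first source, and from $\mu_-$ for the second. Both sources are stationary. They are ergodic, because an invariant event has probability $0$ or $1$ given each offset and translations permute the offsets transitively. The joint law of the offset and $(\cv,\yv^0)$ is the same for both sources.

Given the offset, $y_j^0$ has mean $\frac34\E\ip{\cv_0}\one$ at the marked pixels and $\frac14\E\ip{\cv_0}\one$ at the others. These numbers differ, because the masks are not almost surely zero. By the law of large numbers on each coset of the tiling lattice, the infinite snapshot determines the offset. Let $\mv^\pm$ be the posterior means of the scene given the infinite snapshot and the masks. On each tile they therefore equal the corresponding translate of $\E_\pm[\xv_\Wc\mid\cv_\Wc,\yv^0_\Wc]$.

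Suppose that $\mv^+=\mv^-$ almost surely. Multiply by $e^{\mathrm i\ip t{\yv_\Wc^0}}$ and take conditional expectations given $\cv_\Wc$. By \eqref{eq:cf}, $\nabla(\hat\mu_+-\hat\mu_-)(t\cdot\cv_\Wc)=0$ almost surely. By \eqref{eq:ghost} and $Q(t\cdot\cv_\Wc)=0$, this says that
\[
\hat\phi(t\cdot\cv_\Wc)\,\nabla Q(t\cdot\cv_\Wc)=0 .
\]
Let all $t_j$ equal one positive number, so small that $\hat\phi(t\cdot\dv)\ne0$ for all $\dv$ in the cube. Then $\nabla Q(\cv_\Wc)=0$ almost surely. Some partial derivative of $Q$ is a nonzero, separately homogeneous polynomial of degree $\ell-1$. This contradicts the choice of $Q$. Hence
\begin{equation}\label{eq:gamma}
\gamma=\frac1{4B}\E\|\mv_0^+-\mv_0^-\|_2^2>0 .
\end{equation}

For any rule, orthogonality of the posterior mean gives
\[
\E_\pm\err(\xhv)=\mmse_\pm+\frac1{nB}\sum_j\E\|\xhv_j-\mv_j^\pm\|_2^2 ,
\]
where the last expectation is under the common law of the data. Since $\|\xhv_j-\mv_j^+\|_2^2+\|\xhv_j-\mv_j^-\|_2^2\ge\frac12\|\mv_j^+-\mv_j^-\|_2^2$, the two excess errors add up to at least $2\gamma$. \qed

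\subsection{Proof of Proposition~\ref{prop:gap}}

We use a hexagonal switching configuration from discrete tomography. Let
\[
\mathcal T_+=\{(0,\tfrac12),(\tfrac12,1),(1,0)\},\qquad\mathcal T_-=\{(\tfrac12,0),(1,\tfrac12),(0,1)\}.
\]
Each of the forms $x_1$, $x_2$ and $x_1+x_2$ is injective on both sets and takes the same three values on both. Match the points at which the form takes equal values. The mean squared distance between matched points is $\frac12$, $\frac12$ and $1$ for the three forms.

Group the frames into $\lfloor B/2\rfloor$ pairs, and set any remaining frame to zero. Choose numbers $\beta_a\in[0.9,1]$, one per pair, that are linearly independent over $\mathbb Q$. For the source with sign $\pm$, draw pair $a$ uniformly from $\beta_a\mathcal T_\pm$, independently over pairs and pixels. The two sources give the same law of $(\cv,\yv^0)$.

By rational independence, $y_j^0$ determines the contribution of every pair. Given the source, it therefore determines every pair in which at least one mask entry is $1$. The expected number of such pairs is $\frac34\lfloor B/2\rfloor\ge B/4$. The quantity in \eqref{eq:gamma} is thus at least $\frac1{4B}\cdot\frac B4\cdot\frac{0.81}2>\frac1{40}$, and the last step of the preceding proof applies. \qed

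\section{Conclusion}

For local Lipschitz decoders, ground-truth data can be replaced by a small number of gray pixels in the masks. The excess error is at most $(wBK/n)^{1/3}$ up to logarithms when the noise has at most full-scale power. For $w=1$ and sufficiently open base masks, no design improves this rate in the worst case. If binary or translated masks are left unaltered, some stationary sources keep a gap to supervised decoding however many snapshots are available.

The results have limits. We have not shown that the factor $w^{1/3}$ is necessary, and the lower bound is proved at one noise level, so faster rates may hold at other levels or for particular families. The noise must not depend on the probes, which excludes shot noise, and the probes need finely controlled gray levels. We report no experiments. The constants and the factor $L^5$ are not optimized, and the bound is not numerically informative for one $256\times256$ snapshot. Reducing the variance of the loss is the main step toward practical use.

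\end{document}
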